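# Performance limits of the interpolating initial state constraint in stochastic predictive control with Gaussian disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive lower bounds on the average cost of stochastic model predictive control (SMPC) schemes that interpolate the nominal initial state between the last prediction and the measurement. We consider linear dynamics, Gaussian disturbances and offline constraint tightening, and cover every causal, mean-square bounded controller of this form. Suppose that $d$ state constraints are active at the optimal steady state, the problem is uniformly stable and well conditioned with $O(d)$ states, and the tube gain is optimal for the quadratic part of the cost. Then interpolation saves only an exponentially small amount in $d$ over the linear tube feedback. Any scheme that performs at least as well as this feedback has an exponentially small average interpolation weight. For fully actuated systems with linear cost and no other constraints, the scheme of Köhler and Zeilinger attains the leading term of our bound. For $d$ copies of their scalar example with pole $a\to1$, the best possible saving peaks at $d$ of order $(1-a)^{-2}$. We also give a scalar example in which interpolation saves an unbounded factor more than every binary initialization.

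## I. Introduction

Stochastic model predictive control (SMPC) handles chance constraints by imposing tightened constraints on a nominal trajectory. With unbounded disturbances, this trajectory cannot always start at the measured state. Köhler and Zeilinger [1] let the optimizer start it anywhere on the segment between the previous prediction and the measurement. They prove closed-loop chance constraint satisfaction and an average cost no larger than that of the linear tube feedback. This paper asks how far below that bound the cost can be, whatever the horizon, terminal ingredients and objective of the optimizer.

*Related work.* Binary initialization was introduced in [2] and given closed-loop guarantees in [3]. Indirect feedback [4] always keeps the previous prediction. Interpolation was proposed independently in [1] and [5], and extended to the error variance in [6].

The evidence for its benefit in [1] is numerical. In particular, [1, App. B] observes in a scalar example that resets recover the loss caused by symmetric probabilistic reachable sets (PRS). Further comparisons of resetting and indirect feedback, for bounded disturbances, appear in [7].

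Lower bounds on average cost through dissipativity are standard in economic MPC [8]. The closest stochastic result that we know is [9]. It assumes stochastic dissipativity, which is verified there when the unconstrained LQR satisfies the constraints. We study the opposite case, where the constraints determine the operating point.

*Contribution.* The main result (Prop. 2) applies to coupled systems with convex quadratic or linear cost and $d$ active state constraints, under a uniform conditioning assumption. It bounds the saving of every interpolating controller by an explicit Gaussian integral and a remainder, both exponentially small in $d$. The bound is attained up to the remainder for fully actuated systems with linear cost and no other constraints.

It is easy to see that a nominal state lying on $d$ constraints can rarely be reset. However, a controller may move away from the constraints to prepare a reset, and earlier resets change the distribution of the error. The proof shows that neither effect helps to leading order.

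For copies of the example in [1, App. B], we locate the transition from growth to exponential decay (Prop. 3). We also separate continuous from binary initialization in a scalar example (Prop. 4).

*Outline.* Section II defines the controller class, and Section III derives the bounds. Section IV compares initialization strategies, and Section V concludes. The remaining proofs for the examples are in the Appendix.

*Notation.* We write $t^+=\max\{t,0\}$, $\mathbf 1$ for the vector of ones, $1_{\mathcal C}$ for an indicator, and $\Phi$ for the standard normal distribution function. Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean or spectral norm. For a process with bounded expectations, let

$$\langle X\rangle=\lim_{T}\frac1T\sum_{k=1}^{T}\mathbb E[X(k)].$$

The limit is taken along any sequence $T\to\infty$ for which the finitely many averages in use exist. Every sequence has such a subsequence, so our results cover both the lower and the upper limit of the average cost. Averages are invariant under time shifts.

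## II. Problem setup and controller class

### A. Setup

Consider

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$

with i.i.d. $w(k)\sim\mathcal N(0,I)$. Any positive definite covariance reduces to this case by a change of coordinates. The tube gain $K$ makes $A_K=A+BK$ Schur. The stage cost is

$$\ell(x,u)=x^\top Qx+q^\top x+u^\top Ru+r^\top u,\qquad Q,R\succeq0 .$$

The tightened constraints are fixed offline:

$$\overline{\mathcal Z}_k=\{(z,v)\mid Hz\le h_k,\ Fz+Gv\le f_k\},$$

where $h_k\ge h$ and $f_k\ge f$ converge to $h$ and $f$. The matrix $H\in\mathbb R^{d\times n}$ collects the state constraints of interest. All other constraints are placed in $F,G$.

Assume that $\ell$ attains a minimum $\ell_{\rm s}$ at $(z_{\rm s},v_{\rm s})$ among the steady states $z=Az+Bv$ with $Hz\le h$ and $Fz+Gv\le f$. Let $J_{\rm LQ}$ be the infimum of $\langle x^\top Qx+u^\top Ru\rangle$ over all causal, mean-square bounded trajectories of (1), without constraints and from any initial state. The *saving* of a controller is

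$$\Gamma:=\ell_{\rm s}+J_{\rm LQ}-\langle\ell(x,u)\rangle .$$

An upper bound on $\Gamma$ is therefore a lower bound on the cost.

Call $K$ *LQ-optimal* if $u=Kx$ attains $J_{\rm LQ}$. This holds for the LQR gain, and for every stabilizing gain if $Q=R=0$. For such a gain, $\Gamma$ is the improvement over $u=v_{\rm s}+K(x-z_{\rm s})$. The guarantee in [1, Prop. 5], with terminal ingredients centered at $(z_{\rm s},v_{\rm s})$, then reads $\Gamma\ge0$.

### B. Interpolating controllers

**Definition 1.** An *interpolating controller* chooses $\lambda(k)\in[0,1]$ and $v(k)$ causally, possibly with memory and randomization. With $\hat z(0)=x_0$, it satisfies almost surely

$$\begin{aligned}
z(k)&=(1-\lambda(k))\hat z(k)+\lambda(k)x(k),& \hat z(k+1)&=Az(k)+Bv(k),\\
u(k)&=v(k)+K(x(k)-z(k)),& (z(k),v(k))&\in\overline{\mathcal Z}_k,\quad H\hat z(k)\le h_k,
\end{aligned}$$

and it keeps $\mathbb E[\|x(k)\|^2+\|u(k)\|^2]$ bounded. It is *binary* if $\lambda(k)\in\{0,1\}$.

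The SMPC in [1] has this form for every horizon, with $z(k)=z^\star_{0|k}$ and $\hat z(k)=z^\star_{1|k-1}$. So do the schemes in [3] and, with $\lambda\equiv0$, in [4]. Mean-square boundedness follows from Lemma 1 below when the constraint set is bounded.

Define the errors $\hat e=x-\hat z$ and $e=x-z$, and the slack $s(k)=h_k-H\hat z(k)$. Then

$$e=(1-\lambda)\hat e,\qquad \hat e(k+1)=A_Ke(k)+w(k),\qquad s\ge0,\qquad \lambda H\hat e\le s.\tag{2}$$

The slack $s(k)$ is fixed before $w(k-1)$ is revealed. Let $e^0$ be the error produced by the same disturbances with $\lambda\equiv0$. Its limiting distribution is that of $e_\infty\sim\mathcal N(0,\Sigma)$, where $\Sigma=A_K\Sigma A_K^\top+I$.

### C. Properties of Gaussian errors

We use three standard facts.

- **(G1)** For a centered Gaussian $\xi$ and a closed convex symmetric set $\mathcal R$, $\mathrm{Prob}[\theta y+\xi\in\mathcal R]$ is non-increasing in $\theta\ge0$ [10].
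- **(G2)** If $\phi$ is $L$-Lipschitz, then $\mathbb E\exp(\theta\phi(w))\le\exp(\theta\mathbb E\phi(w)+\theta^2L^2/2)$ [11, Thm. 5.5]. In particular, $\mathrm{Prob}[\|w\|>\sqrt n+t]\le\exp(-t^2/2)$ for $t\ge0$.
- **(G3)** For measurable $\psi$ of polynomial growth, $\nabla_y\mathbb E\psi(y+w)=\mathbb E[\psi(y+w)w]$. By Cauchy–Schwarz, this gradient has norm at most $(\mathbb E[\psi(y+w)^2])^{1/2}$.

The next lemma is the nestedness property of [1, Prop. 3]. We repeat the argument to show that it needs only causality.

**Lemma 1.** For every interpolating controller and every closed convex symmetric set $\mathcal R$,

$$\mathrm{Prob}[e(k)\in\mathcal R]\ge\mathrm{Prob}[\hat e(k)\in\mathcal R]\ge\mathrm{Prob}[e_\infty\in\mathcal R].$$

*Proof.* The first inequality follows from $e=(1-\lambda)\hat e$. Put

$$E_i=A_K^{k-i}\hat e(i)+\sum_{j=i}^{k-1}A_K^{k-1-j}w(j).$$

Multiplying the first term by $1-\lambda(i)$ gives $E_{i+1}$. Conditioning on the information at time $i$, (G1) yields $\mathrm{Prob}[E_{i+1}\in\mathcal R]\ge\mathrm{Prob}[E_i\in\mathcal R]$. Now $E_k=\hat e(k)$, and $e_\infty$ is distributed as $E_0$ plus an independent vector. One more application of (G1) finishes the proof. ∎

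**Lemma 2.** Let $\xi\in\mathbb R^d$ be centered Gaussian with covariance between $\kappa^{-1}I$ and $\bar\kappa I$. Then $\mathrm{Prob}[\xi\le0]\ge(4\kappa\bar\kappa)^{-d/2}$. For every $M\ge0$ there is $\beta=\beta(M,\kappa,\bar\kappa)>0$ such that

$$\|t\|_1\le Md\quad\Longrightarrow\quad\mathrm{Prob}[\xi\le t]\le2\exp(-\beta d).$$

*Proof.* The density at $y$ is at least $(2\pi\bar\kappa)^{-d/2}\exp(-\kappa\|y\|^2/2)$. Integration over the orthant gives the first claim.

For the second, write $\xi=\kappa^{-1/2}\xi'+\xi''$ with independent centered Gaussians, where $\xi'$ is standard. By (G2), $\|\xi''\|\le2\sqrt{\bar\kappa d}$ except with probability $\exp(-d/2)$. When this bound holds, $\|t-\xi''\|_1\le M_0d$ with $M_0=M+2\sqrt{\bar\kappa}$. At least $d/2$ entries of $t-\xi''$ are then at most $2M_0$. Given $\xi''$, the probability of $\xi\le t$ is thus at most $\Phi(2\sqrt\kappa M_0)^{d/2}$. ∎

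## III. Closed-loop analysis

We first bound the saving by the value of the resets minus the cost of the slack. We then prove the main bound and examine how it depends on the speed of the dynamics.

### A. Value of resets and cost of slack

As in economic MPC [8], we rewrite the cost using the multipliers of the steady-state problem. Its optimality conditions give $\nu$, $\mu\ge0$ and $\eta\ge0$ such that, for all $(x,u)$,

$$\begin{aligned}\ell(x,u)={}&\ell_{\rm s}+\|x-z_{\rm s}\|_Q^2+\|u-v_{\rm s}\|_R^2+\nu^\top(x-Ax-Bu)\\&+\mu^\top(h-Hx)+\eta^\top(f-Fx-Gu),\end{aligned}\tag{3}$$

where $\|x\|_Q^2=x^\top Qx$. Define

$$c=A_K^\top H^\top\mu+(F+GK)^\top\eta,\qquad b=-(I-A_K^\top)^{-1}c .$$

**Proposition 1.** Every interpolating controller satisfies

$$\Gamma\le\langle\lambda\, b^\top\hat e\rangle-\langle\mu^\top s\rangle\le\overline\Gamma:=\sqrt{\tfrac2\pi\,c^\top\Sigma c}.\tag{4}$$

The first inequality is an equality if $Q=R=0$ and $\eta=0$.

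*Proof.* Average (3). The quadratic terms contribute at least $J_{\rm LQ}$, because $(x-z_{\rm s},u-v_{\rm s})$ also follows (1). The term with $\nu$ telescopes to zero. Moreover,

$$\langle h-Hx\rangle=\langle s\rangle-HA_K\langle e\rangle,\qquad \langle f-Fx-Gu\rangle\ge-(F+GK)\langle e\rangle .$$

Hence $\Gamma\le\langle c^\top e\rangle-\langle\mu^\top s\rangle$, with equality in the stated case. By (2), $(I-A_K)\langle e\rangle=-\langle\lambda\hat e\rangle$, so $\langle c^\top e\rangle=\langle\lambda b^\top\hat e\rangle$. Finally, Lemma 1 applied to slabs gives $\mathbb E|c^\top e(k)|\le\mathbb E|c^\top e_\infty|=\overline\Gamma$. ∎

In particular, indirect feedback has $\Gamma\le0$. For an LQ-optimal gain, it attains $\Gamma=0$ by staying at the steady state. In that case $\Gamma$ is also the saving over the best indirect feedback with the same gain and tightening.

### B. Many active constraints

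**Assumption 1.** For constants $\kappa\ge1$ and $\rho\in(0,1)$:

1. $n\le\kappa d$, and $\|A_K^i\|\le\kappa\rho^i$ for all $i\ge0$;
2. $\kappa^{-1}I\preceq HH^\top\preceq\kappa I$;
3. $\mu\ge\kappa^{-1}\mathbf 1$ and $\|c\|\le\kappa\sqrt d$.

Thus the $d$ constraints are active, uniformly independent, and have non-negligible prices. No decoupling is required. For example, take heated zones with lower temperature limits: $B=I$, $H=-I$, $K=0$ and $\ell=\mathbf 1^\top u$. Every nonnegative $A$ with row and column sums at most $\rho$ then satisfies Assumption 1 with $\kappa=1/(1-\rho)$.

Errors in the cone $\mathcal C=\{e\mid He\le0\}$ need no slack to be reset. Define

$$\omega=\mathrm{Prob}[e_\infty\in\mathcal C],\qquad g(e)=(b^\top e)^+1_{\mathcal C}(e),\qquad\Gamma_0=\mathbb E[g(e_\infty)].$$

**Proposition 2.** For every $\kappa,\rho$ and $\Lambda\ge1$, there are $\gamma>0$ and $d_0$ with the following property. Let Assumption 1 hold with $d\ge d_0$. Then $\omega,\Gamma_0\le\exp(-\gamma d)$, and every interpolating controller satisfies

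$$\Gamma\le\Gamma_0+\exp(-\gamma d)\,\omega-\Lambda d\,\big(\langle\lambda\rangle-2\omega\big)^+ .\tag{5}$$

Suppose in addition that $Q=R=0$, $B$ is invertible, $x_0=z_{\rm s}$, and the only tightened constraint is $Hz\le h$. Then the SMPC of [1] with horizon $N=1$ and terminal set $\{z_{\rm s}\}$ achieves

$$\Gamma\ge\Gamma_0-\exp(-\gamma d)\,\omega .\tag{6}$$

*Proof.* Put $\bar\sigma^2=\kappa^2/(1-\rho^2)$ and $\bar\kappa=\kappa\bar\sigma^2$. Then $I\preceq\Sigma\preceq\bar\sigma^2I$, so Lemma 2 applies to $Hw$ and $He_\infty$. Also $\|b\|\le\kappa^2\sqrt d/(1-\rho)$. Fix, in this order,

$$L=1+\tfrac12\ln(4\kappa\bar\kappa),\quad M=\bar\sigma(\sqrt\kappa+2\sqrt L),\quad C_1=1+\frac{\kappa^2M}{1-\rho},\quad M_1=2\kappa(C_1+2\Lambda).$$

The symbol $\varepsilon$ denotes a bound of the form $C\exp(-\gamma' d)$, where $C,\gamma'>0$ depend only on $\kappa,\rho,\Lambda$. It may change from line to line and absorbs polynomial factors in $d$. Throughout, $d$ is sufficiently large. Set

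$$\bar s(k)=\|s(k)\|_1/d,\qquad p_{\rm in}=\langle1_{\mathcal C}(\hat e)\rangle,\qquad p_{\rm out}=\langle\lambda\,(1-1_{\mathcal C}(\hat e))\rangle .$$

**Part I: Truncation.** Lemma 2 gives $\omega\le\varepsilon$ and $\exp(-Ld)\le\exp(-d)\,\omega$. Let $\bar r=M\sqrt d$. By (G2) and Lemma 1, each of $e_\infty$, $\hat e(k)$, $e(k)$ and $e^0(k)$ has norm above $\bar r$ with probability at most $\exp(-2Ld)$.

By Cauchy–Schwarz, a variable whose second moment is polynomially bounded in $d$ contributes at most $\varepsilon\omega$ on these events. Lemma 1 supplies such moment bounds for all variables truncated below. In particular, $\Gamma_0\le\|b\|\bar r\omega+\varepsilon\omega\le\varepsilon$.

**Part II: Resets outside $\mathcal C$ need large slack.** Condition on the information at time $k-1$, and suppose $\|e(k-1)\|\le\bar r$. Then $s=s(k)$ and $y=A_Ke(k-1)$ are fixed, with $\|y\|\le\kappa\bar r$. Hence $\|Hy\|_1\le\kappa^{3/2}Md$. Define

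$$\Psi(t)=\mathrm{Prob}[H(y+w)\le t]=\mathbb E\,1_{\mathcal C}(y-H^\dagger t+w),$$

where $H^\dagger=H^\top(HH^\top)^{-1}$ has norm at most $\sqrt\kappa$. By (G3), $\|\nabla\Psi\|\le\sqrt{\kappa\Psi}$. Lemma 2 therefore gives $\|\nabla\Psi(t)\|\le\varepsilon$ for $\|t\|_1\le M_1d$.

If $\lambda(k)>\theta>0$, then (2) implies $H\hat e(k)\le s/\theta$. Consequently, for $\theta\ge\theta_0:=\bar s/M_1+\exp(-Ld)$,

$$\mathrm{Prob}[\lambda(k)>\theta,\ \hat e(k)\notin\mathcal C]\le\Psi(s/\theta)-\Psi(0)\le\varepsilon\bar s/\theta .$$

Integrate over $\theta\in[0,1]$, using the bound $1$ below $\theta_0$. Since $\ln(1/\theta_0)\le Ld$, the conditional expectation of $\lambda(1-1_{\mathcal C}(\hat e))$ is at most

$$\theta_0+\varepsilon Ld\,\bar s\le2\bar s/M_1+\exp(-Ld).$$

Averaging and using Part I yields

$$p_{\rm out}\le2\langle\bar s\rangle/M_1+\varepsilon\omega .\tag{7}$$

**Part III: Past resets barely affect the visits to $\mathcal C$.** From (2),

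$$e(k)-e^0(k)=-\sum_{i=0}^kA_K^i\lambda(k-i)\hat e(k-i).$$

Since $\langle\lambda\rangle\le p_{\rm in}+p_{\rm out}$, Part I gives

$$\langle\|e-e^0\|\rangle\le\frac{\kappa\bar r}{1-\rho}(p_{\rm in}+p_{\rm out})+\varepsilon\omega .\tag{8}$$

Let $\psi\in\{1_{\mathcal C},g\}$ and $\phi(y)=\mathbb E\psi(y+w)$. On the ball $\|y\|\le\kappa\bar r$, Lemma 2 gives $\mathrm{Prob}[y+w\in\mathcal C]\le\varepsilon$. By Cauchy–Schwarz, $\mathbb E[\psi(y+w)^2]\le\varepsilon$ there. By (G3), $\phi$ is $\varepsilon$-Lipschitz on this ball. Furthermore,

$$\mathbb E\psi(\hat e(k+1))-\mathbb E\psi(e^0(k+1))=\mathbb E\big[\phi(A_Ke(k))-\phi(A_Ke^0(k))\big],$$

and $\mathbb E\psi(e^0(k))\to\mathbb E\psi(e_\infty)$. With (8) and Part I, we obtain

$$|p_{\rm in}-\omega|+|\langle g(\hat e)\rangle-\Gamma_0|\le\varepsilon(p_{\rm in}+p_{\rm out}+\omega).$$

Once $\varepsilon\le1/3$, this implies $p_{\rm in}\le2\omega+p_{\rm out}$. Therefore

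$$\langle\lambda\rangle\le2\omega+2p_{\rm out},\qquad|\langle g(\hat e)\rangle-\Gamma_0|\le\varepsilon(\omega+p_{\rm out}).\tag{9}$$

**Part IV: Cost balance.** On $\mathcal C$ we have $\lambda b^\top\hat e\le g(\hat e)$. Outside $\mathcal C$ we use $\lambda b^\top\hat e\le\lambda\|b\|\|\hat e\|$. Since $\|b\|\bar r+\varepsilon\le C_1d$, inequalities (4) and (9) give

$$\Gamma\le\Gamma_0+\varepsilon\omega+C_1d\,p_{\rm out}-d\langle\bar s\rangle/\kappa .$$

By (7) and the choice of $M_1$,

$$d\langle\bar s\rangle/\kappa\ge(C_1+2\Lambda)d\,p_{\rm out}-\varepsilon\omega .$$

Thus $\Gamma\le\Gamma_0+\varepsilon\omega-2\Lambda d\,p_{\rm out}$. By (9), $2p_{\rm out}\ge(\langle\lambda\rangle-2\omega)^+$. This proves (5) for suitable $\gamma$ and $d_0$.

**Part V: Attainment.** Shift the steady state to the origin and drop the constant $\ell_{\rm s}$. Since $\mu>0$, complementary slackness gives $h=0$. The terminal constraint enforces $\hat z\equiv0$, so $s\equiv0$ and $p_{\rm out}=0$.

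The terminal cost in [1] is $V_{\rm f}(x)=\sum_{i\ge0}\ell(A_K^ix,KA_K^ix)$. By (3), it equals $\nu^\top x-\mu^\top H(I-A_K)^{-1}x$. The predicted mean is $Ax+Bu=(1-\lambda)A_K\hat e$. The SMPC objective is therefore

$$\ell(x,u)+V_{\rm f}(Ax+Bu)=\nu^\top x-\mu^\top Hx+(1-\lambda)\,b^\top\hat e .\tag{10}$$

As $B$ is invertible, every $\lambda\in[0,1]$ with $\lambda H\hat e\le0$ is feasible. The minimizer thus satisfies $\lambda b^\top\hat e=g(\hat e)$. The closed loop is mean-square bounded by Lemma 1. Equality in (4), together with (9), gives (6). ∎

Inequality (5) also limits how much a good controller can interpolate. Taking $\Lambda=1$ gives

$$\Gamma\ge0\quad\Longrightarrow\quad\langle\lambda\rangle\le4\exp(-\gamma d).$$

So, with an LQ-optimal gain, every scheme that meets the performance bound of [1] has an exponentially small average weight.

For other gains, that bound gives $\Gamma\ge-\mathrm{tr}((Q+K^\top RK)\Sigma)$. This is at least $-Cd$ for a constant $C$ if $\|Q+K^\top RK\|$ stays bounded. Since $\Lambda$ is arbitrary, (5) still forces $\langle\lambda\rangle\to0$ as $d\to\infty$.

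### C. Dependence on the time constant

Proposition 2 fixes the decay rate. To see when the exponential regime begins, consider

$$x(k+1)=ax(k)+u(k)+w(k)\in\mathbb R^d,\qquad \ell=\mathbf 1^\top u,\qquad\overline{\mathcal Z}_k=\{(z,v)\mid z\ge0\},\tag{11}$$

with $a\in(0,1)$, $K=0$ and $x_0=0$. The case $d=1$, $a=0.75$ is the example in [1, App. B] with stationary tightening. Put

$$\sigma=(1-a^2)^{-1/2},\qquad\chi=(1-a)\sqrt d .$$

Here $H=-I$, $s=\hat z$, $\mu=(1-a)\mathbf 1$ and $b=a\mathbf 1$. Proposition 1 gives

$$\Gamma=a\langle\lambda\mathbf 1^\top\hat e\rangle-(1-a)\langle\mathbf 1^\top s\rangle,\qquad\overline\Gamma=\sqrt{2/\pi}\,a\sigma\chi .\tag{12}$$

Let $\Gamma^\star(a,d)$ be the supremum of $\Gamma$ over all interpolating controllers.

**Proposition 3.** For system (11):

- **(a)** $\Gamma^\star\le\min\{\overline\Gamma,\ 66\,\sigma\exp(-\chi^2/900)\}$ for all $a$ and $d$.
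- **(b)** $\Gamma^\star/\overline\Gamma\to1$ along every sequence $(a,d)$ with $\chi\to0$.
- **(c)** For fixed $a$ and $d\to\infty$, $\Gamma^\star=(1+o(1))\sqrt{2/\pi}\,a\sigma\,d\,2^{-d}$.

*Proof.* Parts (a) and (b) are proved in Appendices A and B. Part (c) follows from Proposition 2, since $\omega=2^{-d}$ and $\Gamma_0=\sqrt{2/\pi}\,a\sigma d\,2^{-d}$. ∎

As $a\to1$, part (b) shows that a small fixed $\chi$ gives a saving of order $\sigma$. By (a), this order cannot be exceeded, and it requires $\chi$ to stay bounded away from $0$ and $\infty$. The best saving therefore peaks at $d=\Theta((1-a)^{-2})$, the square of the time constant.

## IV. Discussion and comparison

### 1) Comparison to case distinction SMPC

The controller attaining (6) can be taken to be binary. In that regime, continuous interpolation adds nothing to leading order. With one active constraint and slow dynamics, it can account for the entire saving.

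Take (11) with $d=1$, and replace the tightened constraints by

$$0\le z\le\delta:=\sigma^{-3/4},\qquad|v|\le1 .\tag{13}$$

These arise from a two-sided chance constraint on the state and a hard input bound. With Gaussian disturbances, tightening a hard input bound is possible only for $K=0$. The added constraints are inactive at the optimal steady state, so (12) still holds.

**Proposition 4.** Under (13), as $a\to1$, the SMPC of [1] with $N=1$ and terminal set $\{0\}$ achieves $\Gamma/\overline\Gamma\to1$. Uniformly over all binary interpolating controllers, $\Gamma/\overline\Gamma\le O((1-a)^{1/4})$.

The proof is in Appendix C. In particular, the constant $\sqrt{2/\pi}$ in (4) is sharp for the unmodified scheme.

### 2) Comparison to indirect feedback SMPC

Indirect feedback may use half-space PRS, whereas the guarantee in [1] needs symmetric ones. In [1, App. B], half-space PRS save about $0.1624$ per step, and interpolation is observed to save a similar amount.

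For $d$ copies with individual chance constraints, half-space PRS save about $0.1624\,d$. By (12), interpolation saves at most $0.2262\sqrt d$. The observed compensation therefore fails for every interpolating controller as soon as $d\ge2$. By Proposition 3(c), the fraction recovered is asymptotically of order $2^{-d}$.

### 3) A comment on the assumptions

Proposition 2 uses Gaussian disturbances, one scalar weight, and tightened state constraints imposed on the interpolated state. It does not cover bounded disturbances [7] or tightenings that change online [6]. For the decoupled system (11), one weight per subsystem would achieve $d\,\Gamma^\star(a,1)$, so the shared weight causes the decay.

The constants $\gamma$ and $d_0$ from our proof are too conservative for numerical use. For quadratic costs we prove (5), but do not claim that $\Gamma_0$ is attained.

## V. Conclusion

We have bounded the improvement that any interpolating controller can make on the performance guarantee of [1] under Gaussian disturbances and offline tightening. With an LQ-optimal gain and Assumption 1, both the improvement and the average weight of any controller meeting that guarantee are exponentially small in the number of active state constraints. In the replicated example of [1] with slow dynamics, the saving peaks when this number is of the order of the squared time constant. Within these assumptions, larger savings on large systems require a change in the constraint structure, since longer horizons and better objectives cannot provide them.

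## Appendix

### A. Proof of Proposition 3(a)

The bound $\Gamma\le\overline\Gamma$ is (4). Put $\theta=\chi/30$. If $\theta\le1$, then $\overline\Gamma\le24\sigma\le66\sigma\exp(-\theta^2)$. From now on, let $\theta\ge1$. Write $\mathbb E_k$ for the expectation given the information at time $k$.

**Part I: Normalization.** We use the variance recursion of [6], here only as a tool of analysis:

$$\varsigma(1)=1,\qquad\varsigma(k+1)^2=a^2(1-\lambda(k))^2\varsigma(k)^2+1 .$$

Then $1\le\varsigma\le\sigma$, and $t=\hat e/\varsigma$ satisfies

$$t(k+1)=\beta t(k)+\sqrt{1-\beta^2}\,w(k),\qquad\beta=\frac{a(1-\lambda(k))\varsigma(k)}{\varsigma(k+1)} .$$

Here $\beta$ is known at time $k$, and $1-\beta^2=\varsigma(k+1)^{-2}$. Put $\alpha=\langle\lambda\varsigma\rangle$ and $\alpha_0=(1-a)\sigma$. Averaging

$$\varsigma(k+1)-a(1-\lambda(k))\varsigma(k)\ge\frac1{2\varsigma(k+1)}$$

gives

$$\langle1/\varsigma\rangle\le2(\alpha+\alpha_0).\tag{14}$$

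**Part II: Exponential moments at reset times.** Let $\psi(\tau)=\sqrt{1+\tau^2}-1$. This function is $1$-Lipschitz and at most $|\tau|$. With $\zeta=\sqrt{1+\tau^2}$, the arithmetic–geometric mean inequality gives

$$\psi''-\tau\psi'+2\psi=\Big(\zeta^{-3}+\frac{3\zeta}5\Big)+\Big(\zeta^{-1}+\frac{2\zeta}5\Big)-2\ge4\cdot5^{-3/4}+2\sqrt{2/5}-2>\frac25 .$$

The operator $\psi\mapsto\psi''-\tau\psi'$ generates the Ornstein–Uhlenbeck semigroup. Grönwall's inequality over the time $-\ln\beta$ therefore yields, for $\xi\sim\mathcal N(0,1)$,

$$\tfrac15-\mathbb E\psi\big(\beta\tau+\sqrt{1-\beta^2}\,\xi\big)\le\beta^2\big(\tfrac15-\psi(\tau)\big).$$

The case $\beta=0$ follows by continuity. Define

$$Y_1=\frac{\mathbf 1^\top t}{\sqrt d},\qquad Y_2=\frac1{\sqrt d}\sum_{j=1}^d\big(\tfrac15-\psi(t_j)\big),\qquad U_i=\exp(\theta Y_i).$$

The expectations of $U_i$ are bounded in time, by Lemma 1 and $\varsigma\ge1$. For $i=1,2$, we have $\mathbb E_kY_i(k+1)\le\beta^iY_i(k)$, and $Y_i(k+1)$ is $\sqrt{1-\beta^2}$-Lipschitz in $w(k)$. By (G2), the inequality $(1-\beta^2)/2\le1-\beta^i$, and convexity,

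$$\mathbb E_kU_i(k+1)\le\exp\big(\beta^i\theta Y_i(k)+(1-\beta^i)\theta^2\big)\le\beta U_i(k)+(1-\beta^2)\exp(\theta^2).$$

Multiply by $\varsigma(k+1)$, use $\beta\varsigma(k+1)\le(1-\lambda(k))\varsigma(k)$, and average. With (14),

$$\langle\lambda\varsigma U_i\rangle\le2\exp(\theta^2)(\alpha+\alpha_0).$$

Since $\theta(Y_i-2\theta)\le U_i\exp(-2\theta^2-1)$, it follows that

$$\langle\lambda\varsigma Y_i\rangle\le2\theta\alpha+\theta^{-1}\exp(-\theta^2)(\alpha+\alpha_0).\tag{15}$$

**Part III: Cost balance.** By (2), $\mathbf 1^\top s\ge\lambda(\|\hat e\|_1-\mathbf 1^\top\hat e)/2$. Also $\|t\|_1\ge d/5-\sqrt d\,Y_2$. Inserting both bounds in (12), and using $\chi/10=3\theta$ and (15), gives

$$\frac\Gamma{\sqrt d}\le\Big\langle\lambda\varsigma\Big(\frac{1+a}2Y_1+\frac{1-a}2Y_2-3\theta\Big)\Big\rangle\le-\theta\alpha+\theta^{-1}\exp(-\theta^2)(\alpha+\alpha_0).$$

The coefficient of $\alpha$ is negative for $\theta\ge1$. Hence $\Gamma\le\sqrt d\,\alpha_0\exp(-\theta^2)/\theta=30\sigma\exp(-\theta^2)$. ∎

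### B. Proof of Proposition 3(b)

Let $y=\mathbf 1^\top\hat e/\sqrt d$. Then

$$y(k+1)=a(1-\lambda(k))y(k)+\xi(k),\qquad\xi(k)\sim\mathcal N(0,1).\tag{16}$$

By Lemma 1, $|y(k)|$ is stochastically dominated by $\sigma|\xi|$. Averaging (16) gives

$$a\langle\lambda y\rangle=-(1-a)\langle y\rangle\le(1-a)\sigma\le1/\sigma .\tag{17}$$

**Lemma 3.** Consider a sequence of such systems and controllers with $a\to1$ and arbitrary $d$. If $\lambda y\ge0$ at all times and $\langle y^+\rangle=o(\sigma)$, then $a\langle\lambda\mathbf 1^\top\hat e\rangle=(1+o(1))\overline\Gamma$.

*Proof.* Taylor's formula gives $\mathbb E[((\tau+\xi)^+)^3]\le(\tau^+)^3+3\tau^++2$. Applying this in (16) and averaging yields

$$\langle\lambda y^3\rangle=\langle\lambda(y^+)^3\rangle\le3\langle y^+\rangle+2=o(\sigma).$$

By Cauchy–Schwarz and (17), $\langle\lambda y^2\rangle^2\le\langle\lambda y\rangle\langle\lambda y^3\rangle=o(1)$. Squaring (16) and averaging now gives

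$$\langle y^2\rangle\ge\sigma^2(1-2\langle\lambda y^2\rangle)=(1-o(1))\sigma^2 .$$

For each $k$, couple $|y(k)|\le Z$ with $Z$ distributed as $\sigma|\xi|$. Since $(Z-|y|)^2\le Z^2-y^2$, Jensen's inequality gives

$$0\le\sqrt{2/\pi}\,\sigma-\langle|y|\rangle\le\sqrt{\sigma^2-\langle y^2\rangle}=o(\sigma).$$

Thus $-\langle y\rangle=\langle|y|\rangle-2\langle y^+\rangle=(\sqrt{2/\pi}+o(1))\sigma$. The equality in (17) proves the claim. ∎

Now let $\chi\to0$, which implies $a\to1$. Put $\vartheta=(1-a)/\sqrt\chi\le\sqrt\chi$. Choose $v(k)$ so that

$$\hat z_j(k+1)=\vartheta\,(|e_j(k)|+\sigma),\qquad j=1,\dots,d .$$

Set $\lambda(k)=\vartheta$ if $y(k)>0$ and $\|w(k-1)\|_\infty\le\sigma$, and set $\lambda(k)=0$ otherwise. This rule is causal and keeps $z=\hat z+\lambda\hat e\ge0$. It is mean-square bounded by Lemma 1.

The condition on $w$ fails with probability at most $2d\exp(-\sigma^2/2)$. This tends to zero because $d\le4\chi^2\sigma^4$. By Cauchy–Schwarz and (17),

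$$\langle y^+\rangle\le\langle\lambda y\rangle/\vartheta+o(\sigma)\le\sqrt\chi\,\sigma/a+o(\sigma)=o(\sigma).$$

Hence Lemma 3 applies. The cost of the slack is

$$(1-a)\langle\mathbf 1^\top s\rangle\le2(1-a)d\vartheta\sigma=2\sigma\chi^{3/2}=o(\overline\Gamma).$$

By (12), $\Gamma/\overline\Gamma\to1$. ∎

### C. Proof of Proposition 4

Under the SMPC of [1], $\hat z=s=0$ and $y=\hat e=x$. By (10), the optimizer maximizes $\lambda y$ subject to $0\le\lambda y\le\delta$. Hence $\lambda y=\min\{y^+,\delta\}$, and $v=-a\lambda y$ satisfies the input bound.

Since $(y^+)^2\le\lambda y\,(y^++(y^+)^2/\delta)$, Cauchy–Schwarz and (17) give

$$\langle y^+\rangle^2\le\langle\lambda y\rangle\,(\sigma+\sigma^2/\delta)\le(1+\sigma^{7/4})/a=o(\sigma^2).$$

Lemma 3 and (12) yield $\Gamma/\overline\Gamma\to1$.

For any interpolating controller, $\lambda\hat e=z-\hat z\le\delta$. If the controller is binary, this implies $\lambda\hat e\le\hat e\,1_{[0,\delta]}(\hat e)$. Given the past, $\hat e(k)$ has a density bounded by $1$. Therefore (12) gives $\Gamma\le\delta^2=\sigma^{-3/2}$. Since $\sigma\overline\Gamma\to1/\sqrt{2\pi}$, we obtain $\Gamma/\overline\Gamma\le O(\sigma^{-1/2})=O((1-a)^{1/4})$. ∎
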